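# Compact envelopes of supermodular composite functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The composite relaxations of He and Tawarmalani describe the concave envelope of a supermodular function, given on the vertices of a product of simplices, by exponentially many staircase inequalities. We determine when composition preserves small extended formulations of these envelopes. Fix an outer-function that is real-analytic, with positive first and second partial derivatives on a box, and let the inner-functions be nondecreasing and supermodular. We prove that polynomial-size linear formulations always pass from the inner-functions to the composite function if and only if the outer-function is rational. Polynomial-size semidefinite formulations do so if and only if it is algebraic. Here, formulations are exact and may have arbitrary real coefficients. When the condition fails, some inner-functions with quadratic-size linear formulations force exponential size. An additive error $\epsilon$, however, is always attained by a linear formulation whose size is polylogarithmic in $1/\epsilon$. We also obtain exact polynomial-size linear formulations for sum–product expressions of any depth in nonnegative, nondecreasing affine functions.

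*Key words*: Mixed-integer nonlinear programs; Composite relaxations; Supermodularity; Extended formulations; Semidefinite lifts

*MSC subject classification*: Primary: 90C26, 90C11; secondary: 90C22, 14P20

---

## 1. Introduction

Global optimization solvers relax a nonlinear function by following its expression tree. Factorable programming [17] relaxes each operator separately, which keeps the relaxation small but can lose strength at every node. Strength can be recovered by generating cutting planes or by adding variables, as in the reformulation-linearization technique [19]. Cutting planes require a separation routine, whereas a small lifted formulation can be written down once and placed inside any model.

He and Tawarmalani [13, 14] developed the first approach for composite functions. They encode estimators of the inner-functions in a product of simplices. For a supermodular, concave-extendable outer-function, they show that the concave envelope over this set has one inequality for each monotone staircase, and they separate these inequalities by sorting. We ask when the same envelope is the projection of a small linear or semidefinite program.

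Supermodularity alone does not suffice. Negatives of matroid rank functions are supermodular, and some matroid polytopes require exponentially large linear formulations [18]. Nearly exponential bounds are now known even for efficiently optimizable matroids [8]. In the other direction, Alaei et al. [1] gave a quadratic-size formulation for reduced-form auctions, which amounts by duality to a formulation for a single product. The answer must therefore depend on the operators from which the function is built.

We show that it is decided by their algebraic nature. Consider a fixed analytic outer-function $\phi$ with positive first and second partial derivatives. This is a strict form of being increasing, supermodular, and convex in each argument. For nondecreasing supermodular inner-functions, composition with $\phi$ preserves polynomial-size linear formulations exactly when $\phi$ is rational. It preserves polynomial-size semidefinite formulations exactly when $\phi$ is algebraic (Theorem 1). For example, take $\phi(p)=p^a$ on $[1,2]$ with $a>1$. Integer exponents preserve both kinds of formulation, other rational exponents preserve only the semidefinite kind, and irrational exponents preserve neither.

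Three further results accompany the classification. First, the lower bounds concern exactness only: every such $\phi$ admits linear formulations with additive error $\epsilon$ and size polylogarithmic in $1/\epsilon$. Second, sums and products of nonnegative, nondecreasing affine functions can be nested to any depth, with repeated variables, at a cost linear in the length of the expression (Theorem 2). Third, the square-root envelope of mean-risk optimization [4] has an explicit semidefinite formulation of quadratic size, while for the weights $1,2,4,\dots$ all its linear formulations are exponentially large (Example 1 and Corollary 1). An earlier, polynomial, gap between the two kinds of formulation appears in [9].

The upper bounds come from a chain rule for the slacks of staircase inequalities. It combines the factorization theorems of [21, 11] with slope expansions of the kind used in interval analysis [15]. For algebraic outer-functions, we correct the expansion by a sum of squares, constructed with the Artin–Mazur theorem [2]. The lower bounds adapt two known counting methods: transcendence degree, as used for generic polytopes in [10, 12], and the dimension of a span of products, as used in algebraic complexity [20, 5].

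*Notation:* We write $\mathbb S^r_+$ for the cone of $r\times r$ positive semidefinite matrices. For a nonnegative matrix $S$, $\operatorname{rk}_+(S)$ (resp. $\operatorname{rk}_{\rm psd}(S)$) is the least $r$ such that $S(x,y)=\langle A_x,B_y\rangle$ with all $A_x,B_y$ in $\mathbb R^r_+$ (resp. $\mathbb S^r_+$). Inequalities, minima, and maxima of vectors are componentwise. A box is a compact product of nondegenerate intervals, unless it is called open.

## 2. Problem setup and main result

### 2.1. Staircase envelopes and their formulations

In [14], $d$ functions with $n$ estimators each give rise to a product of simplices $Q$. An affine bijection maps $Q$ to
$$\Delta:=\{z\in\mathbb R^{d\times n}\mid 1\ge z_{i1}\ge\dots\ge z_{in}\ge0,\ i=1,\dots,d\}.$$
The value of the $i^{\text{th}}$ function becomes
$$f_i(z)=a_{i0}+\sum_{j=1}^n(a_{ij}-a_{i,j-1})z_{ij},\tag{1}$$
where $0\le a_{i0}<\dots<a_{in}$ are the bounds on its estimators. We put $N:=dn$, index the coordinates by $1,\dots,N$, and let $V\subseteq\{0,1\}^N$ be the vertex set of $\Delta$. The case $n=1$ is the hypercube.

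For $h:V\to\mathbb R$, let $\operatorname{conc}(h)$ be the least concave function on $\Delta$ that overestimates $h$ on $V$. Let
$$H(h):=\{(z,\mu)\mid z\in\Delta,\ \mu\le\operatorname{conc}(h)(z)\}.$$
If $h$ is the restriction of a concave-extendable function of $f_1,\dots,f_d$, then $H(h)$ is the hypograph of the envelope over $Q$ studied in [14].

A *staircase* is a permutation $\pi$ of the coordinates such that $v^j:=e_{\pi(1)}+\dots+e_{\pi(j)}$ lies in $V$ for $j=0,\dots,N$. Given $\pi$, put $\delta_0h:=h(v^0)$ and $\delta_jh:=h(v^j)-h(v^{j-1})$. Define
$$L_\pi h(z):=\delta_0h+\sum_{j=1}^N z_{\pi(j)}\,\delta_jh,\qquad S_h(\pi,v):=L_\pi h(v)-h(v)\quad\text{for }v\in V.$$
The operator $L_\pi$ is linear and fixes affine functions. We call $S_h$ the *slack matrix* of $h$.

**Proposition 1** ([16]; Proposition 3 in [14]). *If $h$ is supermodular on $V$, then $\operatorname{conc}(h)=\min_\pi L_\pi h$ on $\Delta$.*

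In particular, supermodularity implies $S_h\ge0$. The converse also holds, because a staircase through $u\wedge v$, $u$, and $u\vee v$ gives
$$S_h(\pi,v)=h(u\wedge v)+h(u\vee v)-h(u)-h(v).$$

A *linear* (resp. *semidefinite*) *formulation of size $r$* is a representation
$$H(h)=\{(z,\mu)\mid \exists w:\ E(z,\mu,w)=0,\ M(z,\mu,w)\in K\},\tag{2}$$
where $E$ and $M$ are real affine maps and $K=\mathbb R^r_+$ (resp. $K=\mathbb S^r_+$). We denote the least sizes by $\operatorname{lp}(h)$ and $\operatorname{sdp}(h)$. The factorization theorems of [21, 11] take the following form.

**Lemma 1.** *If $h$ is supermodular, then*
$$\operatorname{rk}_+(S_h)-1\le\operatorname{lp}(h)\le\operatorname{rk}_+(S_h)+2N+1.$$
*The same inequalities relate $\operatorname{rk}_{\rm psd}(S_h)$ and $\operatorname{sdp}(h)$.*

*Proof.* See Appendix A. □

We use the following standard rules without further comment. Both ranks are subadditive, and $\operatorname{rk}_{\rm psd}\le\operatorname{rk}_+$. Entrywise multiplication by a matrix of nonnegative rank $s$ multiplies either rank by at most $s$. The entrywise square of a real matrix of rank $s$ has $\operatorname{rk}_{\rm psd}\le s$.

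### 2.2. Classification of outer-functions

**Definition 1.** Let $B\subseteq\mathbb R^\kappa$ be a box. An outer-function $\phi$ is *admissible* if it is real-analytic on an open box containing $B$, and $\partial_k\phi>0$ and $\partial_j\partial_k\phi>0$ on $B$ for all $j,k$. It is *algebraic* if
$$\sum_{j=0}^D P_j(p)\,\phi(p)^j=0\quad\text{identically}\tag{3}$$
for some $D$ and some real polynomials $P_j$, not all zero. It is *rational* if one can take $D=1$. A *vector of inner-functions* is a map $g=(g_1,\dots,g_\kappa):V\to B$ whose components are nondecreasing and supermodular. □

The functions (1) are inner-functions in this sense. So are the results of earlier compositions, and different inner-functions may share variables.

**Theorem 1.** *Let $\phi$ be admissible. There is a constant $C$, depending only on $\phi$ and $B$, such that the following hold for all $d$, $n$, and vectors of inner-functions $g$.*

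*(a) If $\phi$ is rational, then $\operatorname{lp}(\phi\circ g)\le C\big(N^2+N\sum_k\operatorname{lp}(g_k)\big)$.*

*(b) If $\phi$ is algebraic, then $\operatorname{sdp}(\phi\circ g)\le C\big(N^2+N\sum_k\operatorname{sdp}(g_k)\big)$.*

*(c) For $0<\epsilon\le1/2$, there is a polynomial $\psi$ with $0\le\operatorname{conc}(\psi\circ g)-\operatorname{conc}(\phi\circ g)\le\epsilon$ and*
$$\operatorname{lp}(\psi\circ g)\le C\log^\kappa(1/\epsilon)\Big(N^2+N\sum_k\operatorname{lp}(g_k)\Big).$$

*Conversely, for every $N$ there is a vector of inner-functions $g$ on $\{0,1\}^N$, with $\operatorname{lp}(g_k)\le2N^2+2N+1$ for all $k$, such that the following hold.*

*(d) If $\phi$ is not rational, then $\operatorname{lp}(\phi\circ g)\ge 2^{N/2}/\sqrt{2N}-1$.*

*(e) If $\phi$ is not algebraic, then $\operatorname{sdp}(\phi\circ g)\ge2^{N/4}-1$.*

Parts (a)–(c) are proved in Section 4, and parts (d) and (e) in Section 5.

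**Remark 1.** If all $g_k$ are affine, adding a linear function to $\phi$ changes $\phi\circ g$ by an affine function. In this case, (a)–(c) hold without the condition on first derivatives. □

**Example 1.** Let $h(v)=(w_0+\sum_{i=1}^Nw_iv_i)^{1/2}$ on $\{0,1\}^N$, with all $w_i>0$. This function is submodular, so its convex envelope is $\max_\pi L_\pi h$. Write $\bar z=(1,z)$. We claim that the epigraph of the envelope is the projection of
$$z\in[0,1]^N,\quad \begin{pmatrix}\mu&\bar z^\top\\ \bar z&X\end{pmatrix}\succeq0,\quad X_{ij}\le X_{ii}\ \ (0\le i,j\le N),\quad \sum_{i=0}^Nw_iX_{ii}\le\mu.\tag{4}$$
A point $(v,\mu)$ with $v$ binary and $\mu\ge h(v)$ is feasible with $X=\bar v\bar v^\top/h(v)$. By convexity, the projection contains the epigraph.

For the reverse inclusion, number the coordinates along a staircase $\pi$ and put $c_j=\delta_jh\ge0$. Every solution of (4) has $\mu\ge0$ and
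$$(L_\pi h(z))^2=(c^\top\bar z)^2\le\mu\,c^\top Xc\le\mu\sum_{k=0}^Nw_kX_{kk}\le\mu^2,$$
where the first inequality follows from semidefiniteness, and the second from $\sum_{\max(i,j)=k}c_ic_j=w_k$. Hence $\mu\ge L_\pi h(z)$. □

## 3. On composing formulations

### 3.1. A chain rule for slack matrices

We begin by measuring the failure of $L_\pi$ to be multiplicative.

**Lemma 2.** *For $\alpha,\beta:V\to\mathbb R$ and $v\in V$,*
$$L_\pi(\alpha\beta)(v)=L_\pi\alpha(v)\,L_\pi\beta(v)+\Gamma_{\alpha,\beta}(\pi,v),\tag{5}$$
*where*
$$\Gamma_{\alpha,\beta}(\pi,v):=\sum_{1\le i<j\le N}(1-v_{\pi(i)})\,v_{\pi(j)}\,(\delta_i\alpha\,\delta_j\beta+\delta_j\alpha\,\delta_i\beta).$$
*If $\alpha$ and $\beta$ are nondecreasing, then $\operatorname{rk}_+(\Gamma_{\alpha,\beta})\le N^2$. If $\alpha$ is nonnegative and nondecreasing, then the matrix $(L_\pi\alpha(v))_{\pi,v}$ has nonnegative rank at most $N+1$.*

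*Proof.* Put $x_0=1$ and $x_j=v_{\pi(j)}$. Since $\delta_k(\alpha\beta)=\sum_{\max(i,j)=k}\delta_i\alpha\,\delta_j\beta$, we have
$$L_\pi(\alpha\beta)(v)-L_\pi\alpha(v)L_\pi\beta(v)=\sum_{i,j=0}^N(x_{\max(i,j)}-x_ix_j)\,\delta_i\alpha\,\delta_j\beta.$$
Terms with $i=j$ vanish because $x$ is binary, and terms with an index $0$ vanish because $x_0=1$. This proves (5).

For the rank bounds, use the column factors $(1-v_a)v_b$ in the first case and $1,v_1,\dots,v_N$ in the second. Their coefficients are nonnegative and depend only on $\pi$. □

**Definition 2.** A *monotone kernel of order $m$* on $B\times B$ is a function $\sum_{l=1}^m\alpha_l(p)\beta_l(t)$ in which each $\alpha_l$ is nonnegative and nondecreasing and each $\beta_l$ is nonnegative. A *monotone expansion of $\phi$, of order $m$ with $q$ squares*, is an identity
$$\phi(p)-\phi(t)=\sum_{k=1}^\kappa\gamma_k(p,t)(p_k-t_k)+\sum_{a=1}^q\big(\rho_a(p,t)-1\big)^2\quad\text{on }B\times B,\tag{6}$$
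where all $\gamma_k$ and $\rho_a$ are monotone kernels of order $m$. □

**Proposition 2.** *Suppose that $\phi$ has an expansion (6), and let $g$ be a vector of inner-functions. Then $\phi\circ g$ is supermodular, and*
$$\operatorname{rk}_{\rm psd}(S_{\phi\circ g})\le m\sum_{k=1}^\kappa\big(N^2+(N+1)\operatorname{rk}_{\rm psd}(S_{g_k})\big)+q\big(m^2N^2+m(N+1)+1\big).$$
*If $q=0$, the same bound holds with $\operatorname{rk}_+$ on both sides.*

*Proof.* Fix $\pi$ and $v$, and set $t=g(v)$. Substitute $p=g(\cdot)$ in (6), apply $L_\pi$ with $t$ held constant, and evaluate at $v$. The left side becomes $S_{\phi\circ g}(\pi,v)$. Below, we write $\alpha$ for $\alpha\circ g$, which is nonnegative and nondecreasing on $V$.

A term $\alpha(p)\beta(t)$ of $\gamma_k$ contributes
$$\beta(t)\big(L_\pi(\alpha g_k)(v)-g_k(v)L_\pi\alpha(v)\big)=\beta(t)\big(\Gamma_{\alpha,g_k}(\pi,v)+L_\pi\alpha(v)\,S_{g_k}(\pi,v)\big),$$
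where the equality is (5). The factor $\beta(t)$ is nonnegative and depends only on $v$. By Lemma 2, either rank of this matrix is at most $N^2$ plus $N+1$ times the corresponding rank of $S_{g_k}$.

Again by (5), a square with $\rho_a=\sum_l\alpha_l(p)\beta_l(t)$ contributes
$$\Big(\sum_l\beta_l(t)L_\pi\alpha_l(v)-1\Big)^2+\sum_{l,l'}\beta_l(t)\beta_{l'}(t)\,\Gamma_{\alpha_l,\alpha_{l'}}(\pi,v).$$
The first term is the entrywise square of a matrix of rank at most $m(N+1)+1$. The second has nonnegative rank at most $m^2N^2$.

Summing the contributions gives the bounds. It also gives $S_{\phi\circ g}\ge0$, and hence supermodularity. □

### 3.2. Expression trees of arbitrary depth

Proposition 2 loses a factor of order $N$ at each composition. When there are no squares, a stronger induction hypothesis avoids this loss.

**Theorem 2.** *Let $h$ be computed by an expression tree whose leaves are nondecreasing affine functions of $z$, with $\ell$ nonzero coefficients of $z$ in total. Suppose that each internal node is a sum, a product of two nonnegative operands, or an outer-function that has a monotone expansion of order $m$ with no squares on a box containing the range of its operands. If each root-to-leaf path has at most $\eta$ nodes of the last kind, then $h$ is supermodular and*
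$$\operatorname{lp}(h)\le2N\ell\,m^\eta+2N+1.$$

*Proof.* For $g:V\to\mathbb R$, define
$$W_g\big((\pi,u),v\big):=L_\pi(ug)(v)-g(v)\,L_\pi u(v),$$
where $u$ ranges over the nonnegative, nondecreasing functions on $V$. The rows with $u=1$ form $S_g$. By Lemma 1, it suffices to show that $W_h$ is nonnegative with $\operatorname{rk}_+(W_h)\le2N\ell m^\eta$.

At a leaf, $L_\pi g=g$, so (5) gives $W_g=\Gamma_{u,g}$. Only the column factors $(1-v_a)v_b$ for which $z_a$ or $z_b$ occurs in $g$ are needed. There are at most $2N$ of these for each nonzero coefficient.

Consider a node $\phi(g_1,\dots,g_\kappa)$ that has an expansion without squares, with $\gamma_k=\sum_l\alpha_{kl}(p)\beta_{kl}(t)$. Such a $\phi$ is nondecreasing because $\gamma_k\ge0$. Multiplying (6) by $u$ before applying $L_\pi$ gives
$$W_{\phi\circ g}\big((\pi,u),v\big)=\sum_{k,l}\beta_{kl}(g(v))\;W_{g_k}\big((\pi,\,u\cdot(\alpha_{kl}\circ g)),v\big).$$
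Each $u\cdot(\alpha_{kl}\circ g)$ is nonnegative and nondecreasing. Therefore, $\operatorname{rk}_+(W_{\phi\circ g})$ is at most the order of the expansion times $\sum_k\operatorname{rk}_+(W_{g_k})$.

Sums have expansions of order one. So do products of nonnegative operands, since
$$p_1p_2-t_1t_2=p_2(p_1-t_1)+t_1(p_2-t_2).$$
Induction on the tree completes the proof. □

For the product $f_1\cdots f_d$ of the functions (1), we have $\ell=N$, which recovers the quadratic size in [1]. By Theorem 3 below, every admissible rational function is allowed as a node.

### 3.3. An explicit formulation for nonnegative linear systems

For functions defined by nonnegative linear recursions, possibly with cycles, the formulation can be written directly. It is obtained by multiplying the recursion by each variable, as in [19]. Put $z_0=v_0=1$.

**Proposition 3.** *Let $b\in\mathbb R^s_+$, and let $A_0,\dots,A_N$ be nonnegative $s\times s$ matrices whose sum $A$ has spectral radius less than one. Define $h:V\to\mathbb R^s_+$ by $h(v)=b+\sum_{i=0}^Nv_iA_ih(v)$. Then the convex hull of $\{(v,\mu)\mid v\in V,\ \mu\le h(v)\}$ is the projection of the system*
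$$z\in\Delta,\qquad\mu\le y_0,\qquad y_j\le z_jb+\sum_{i=0}^NA_i\min\{y_i,y_j\}\quad(j=0,\dots,N),\tag{7}$$
*where $y_j\in\mathbb R^s$.*

*Proof.* Fix $z\in\Delta$. For $\tau\in[0,1)$, let $v(\tau)\in V$ indicate the coordinates of $z$ that exceed $\tau$. Put $y_j^*=\int_0^{z_j}h(v(\tau))\,\mathrm d\tau$. Since $h\ge0$,
$$\min\{y_i^*,y_j^*\}=\int_0^{z_j}v_i(\tau)h(v(\tau))\,\mathrm d\tau.$$
Integrating the recursion shows that $y^*$ satisfies the last constraints in (7) with equality.

Let $y$ be any solution of these constraints, and put $e=\max\{0,\max_j(y_j-y_j^*)\}$. Subtracting the equalities gives $0\le e\le Ae$. Since $A^k\to0$, it follows that $e=0$.

The projection is therefore $\{(z,\mu)\mid z\in\Delta,\ \mu\le y_0^*\}$. It is convex and contains every point $(v,h(v))$. Moreover, $(z,y_0^*)$ is the average of the points $(v(\tau),h(v(\tau)))$. □

If the $A_i$ have $\nu$ nonzero columns in total, linearizing the minima gives $\mathcal O(N(s+\nu))$ inequalities.

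**Example 2.** Let $I-T$ be symmetric positive definite with $T\ge0$, and let $c\ge0$. Minimizing $x^\top(I-T)x-2c^\top x$ over vectors $x$ that vanish wherever $v_i=0$ gives the value $-c^\top h(v)$, where
$$h_i=v_i\Big(c_i+\sum_jT_{ij}h_j\Big).$$
This set function arises in quadratic optimization with indicator variables [3]. After appending a constant component to $h$, Proposition 3 gives a linear formulation of size $\mathcal O(N^3)$ for its convex envelope. □

## 4. Monotone expansions for outer-functions

### 4.1. Kernels of finite rank

In this section, *smooth* means infinitely differentiable near the box in question, and $\partial_k$ denotes $\partial/\partial p_k$. For a function $\psi$ on $B$, write $\tilde\psi(p,t):=\psi(p)-\psi(t)$. For smooth $F$ on $B\times B$, define its *slopes*
$$\sigma_kF(p,t):=\int_0^1(\partial_kF)(p_\lambda,t)\,\mathrm d\lambda,\qquad p_\lambda:=t+\lambda(p-t).$$
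If $F(t,t)=0$ for all $t$, then
$$F=\sum_k(\sigma_kF)(p_k-t_k).\tag{8}$$

Call $F$ *strict* if $F$ and all $\partial_kF$ are positive on $B\times B$. Strictness is preserved under small perturbations in the $C^1$ norm. If all first and second $p$-derivatives of $F$ are positive, then each $\sigma_kF$ is strict.

Thus, for admissible $\phi$, the slopes of $\tilde\phi$ have the signs required in (6). However, they need not be finite sums of products. To address this, let $\mathcal F$ be the ring of finite sums $\sum_la_l(p)b_l(t)$ with $a_l,b_l$ smooth. Let $\mathcal I$ be the ideal of $\mathcal F$ generated by $p_1-t_1,\dots,p_\kappa-t_\kappa$. We write $\equiv$ for congruence modulo $\mathcal I$.

**Lemma 3.** *Let $F\in\mathcal F$.*

*(i) If $F$ is strict, then it is a monotone kernel of some finite order.*

*(ii) If $F$ is positive, then it is a finite sum of squares of elements of $\mathcal F$.*

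*(iii) If $F(t,t)=0$ for all $t$, then there are $F_\nu\equiv F$ that converge to zero in the $C^2$ norm.*

*Proof.* Write $F=\langle a(p),b(t)\rangle$.

For (i), let $O$ be the set of vectors $\xi$ such that $\langle a(\cdot),\xi\rangle$ and its first partial derivatives are positive on $B$. This set is open and contains the compact set $b(B)$. Cover $b(B)$ by the interiors of finitely many simplices contained in $O$. For each $t$, express $b(t)$ as a convex combination of the vertices $\xi_l$ of these simplices, with weights $\beta_l(t)$. Then $F=\sum_l\langle a(p),\xi_l\rangle\beta_l(t)$ is a monotone kernel.

For (ii), repeat the construction, requiring only $\langle a(\cdot),\xi\rangle>0$ in the definition of $O$. Let $\xi_{il}$ be the vertices of the $i^{\text{th}}$ simplex, and let $\beta_{il}(t)$ be the barycentric coordinates of $b(t)$ with respect to it. Choose smooth $\chi_i$ with $\sum_i\chi_i^2=1$ on $B$, where $\chi_i$ is supported in the open set on which all $\beta_{il}$ are positive. Then
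$$F=\sum_{i,l}\Big(\chi_i(t)\sqrt{\beta_{il}(t)}\,\sqrt{\langle a(p),\xi_{il}\rangle}\Big)^2.$$

For (iii), choose polynomials $P_{k\nu}(p,t)$ that converge to $\sigma_kF$ in $C^2$. By (8), the functions $F_\nu:=F-\sum_kP_{k\nu}(p_k-t_k)$ have the stated properties. □

**Lemma 4.** *Let $G\in\mathcal I$ have positive first and second $p$-derivatives on $B\times B$. Then $G=\sum_k\gamma_k(p_k-t_k)$ for monotone kernels $\gamma_k$ of finite order.*

*Proof.* Write $G=\sum_kc_k(p_k-t_k)$ with $c_k\in\mathcal F$. We have
$$\begin{aligned}
\sigma_kG&=\int_0^1\Big(c_k(p_\lambda,t)+\lambda\sum_j(p_j-t_j)\,\partial_kc_j(p_\lambda,t)\Big)\mathrm d\lambda,\\
c_k&=\int_0^1\Big(c_k(p_\lambda,t)+\lambda\sum_j(p_j-t_j)\,\partial_jc_k(p_\lambda,t)\Big)\mathrm d\lambda,
\end{aligned}$$
where the first equality follows by differentiating $G$, and the second holds because its integrand is the $\lambda$-derivative of $\lambda c_k(p_\lambda,t)$. Subtracting gives
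$$\sigma_kG=c_k+\sum_j\omega_{kj}(p_j-t_j)$$
for a smooth skew-symmetric matrix $\omega(p,t)$.

Approximate $\omega$ in $C^1$ by a skew-symmetric polynomial matrix $\omega'$, and put $\gamma_k:=c_k+\sum_j\omega'_{kj}(p_j-t_j)\in\mathcal F$. Skew-symmetry gives $\sum_k\gamma_k(p_k-t_k)=G$. Since $\sigma_kG$ is strict, so is $\gamma_k$ when the approximation is close enough. Lemma 3(i) completes the proof. □

### 4.2. Rational and algebraic outer-functions

For rational $\phi$, we will see that $\tilde\phi\in\mathcal I$. For algebraic $\phi$, we show instead that $\tilde\phi$ is congruent to an arbitrarily small sum of squares. This requires the following result.

**Proposition 4** (Artin–Mazur [2]; Theorem 8.4.4 in [7]). *Let $\phi$ be analytic and algebraic on an open box $U\subseteq\mathbb R^\kappa$. There is an analytic map $y:U\to\mathbb R^s$, with $y_1=\phi$, whose graph is an open subset of a nonsingular real algebraic set of dimension $\kappa$.*

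**Theorem 3.** *An admissible algebraic outer-function has a monotone expansion of finite order with finitely many squares. If it is rational, no squares are needed.*

*Proof.* Suppose first that $\phi=P/R$ with $P$ and $R$ coprime. Then $R$ has no zero in $B$. Indeed, near such a zero, the identity $P=\phi R$ would force $P$ to vanish on the complex hypersurface $R=0$, contradicting coprimality. In
$$\tilde\phi=\frac{P(p)R(t)-P(t)R(p)}{R(p)R(t)},$$
the numerator is a polynomial that vanishes for $p=t$. Hence $\tilde\phi\in\mathcal I$, and Lemma 4 gives an expansion with no squares.

Now let $\phi$ be algebraic, and take $y$ from Proposition 4. Let $F(p,y)$ be a vector of polynomials generating the ideal of the algebraic set. By nonsingularity, the kernel of its Jacobian at $(t,y(t))$ is the tangent space to the graph of $y$. This space contains no nonzero vector of the form $(0,\xi)$. Thus $J(t):=\partial_yF(t,y(t))$ is injective and has the smooth left inverse $(J^\top J)^{-1}J^\top$.

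We first construct an idempotent modulo $\mathcal I$, by the determinant argument of Nakayama's lemma. Let $\mathcal J$ be the ideal of $\mathcal F$ generated by $\tilde y_1,\dots,\tilde y_s$. For some matrix $Z$ with entries in $\mathcal J$,
$$0=F(p,y(p))\equiv F(t,y(p))=(J(t)+Z)\,\tilde y,$$
where the congruence holds because $F$ is polynomial, and the last equality is the Taylor expansion of $F(t,\cdot)$ at $y(t)$. Multiplying by the left inverse gives $(I+Z')\tilde y\equiv0$, where $Z'$ is square with entries in $\mathcal J$.

Put $e:=1-\det(I+Z')$, so that $e\in\mathcal J$. Multiplication by the adjugate of $I+Z'$ shows that $(1-e)\mathcal J\subseteq\mathcal I$. Since both $e$ and $\tilde\phi$ lie in $\mathcal J$,
$$e^2\equiv e,\qquad e\tilde\phi\equiv\tilde\phi,\qquad e(t,t)=0.\tag{9}$$

Next, we construct the squares. By Lemma 3(iii), there are $e_\nu\equiv e$ that converge to zero in $C^2$. Fix one of them, $e'$, with $|e'|\le1/2$, and fix a constant $c>2\max|\tilde\phi|$. The function $\tilde\phi+c(1-e')$ is positive. By Lemma 3(ii), it equals $\sum_{a=1}^qb_a^2$ for some $b_a\in\mathcal F$. For $\epsilon>0$, define
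$$r_a:=e_\nu b_a+\epsilon\sum_k(p_k-t_k).$$
For every $\epsilon$ and $\nu$, (9) gives
$$\sum_ar_a^2\equiv e^2\big(\tilde\phi+c(1-e)\big)\equiv\tilde\phi.$$
Hence $G:=\tilde\phi-\sum_ar_a^2$ lies in $\mathcal I$.

It remains to choose $\epsilon$ and $\nu$. As $\nu\to\infty$, each $r_a$ converges in $C^2$ to $\epsilon\sum_k(p_k-t_k)$. Choose $\epsilon$ small and then $\nu$ large. Then each $\rho_a:=1+r_a$ is strict. Moreover, $G$ has positive first and second $p$-derivatives, because $\tilde\phi$ does. Applying Lemma 3(i) to the $\rho_a$ and Lemma 4 to $G$ yields (6). □

### 4.3. Approximation of analytic outer-functions

**Proposition 5.** *Let $\phi$ be admissible and $0<\epsilon\le1/2$. There is a polynomial $\psi$, with $0\le\psi-\phi\le\epsilon$ on $B$, that has a monotone expansion of order $\mathcal O(\log^\kappa(1/\epsilon))$ with no squares.*

*Proof.* Rescale so that $B=[-1,1]^\kappa$. By analyticity, the tensor Chebyshev expansion $\phi=\sum_\nu c_\nu T_\nu$ satisfies $|c_\nu|=\mathcal O(\theta^{|\nu|})$ for some $\theta<1$. Its truncations $\phi_D$ to total degree $D$ converge geometrically to $\phi$ in $C^2$.

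Put $\Lambda(p):=1+\sum_k(1+p_k)$ and $T'_\nu:=T_\nu/(1+|\nu|^2)$. Since $|T_\nu|\le1$ and $|\partial_kT_\nu|\le|\nu|^2$, the functions $\Lambda\pm T'_\nu$ are nonnegative and nondecreasing.

For fixed $t$, the slope $\sigma_k\tilde T_\nu$ is a polynomial in $p$ of degree less than $|\nu|$, bounded by $|\nu|^2$. It has at most $|\nu|^\kappa$ Chebyshev coefficients, each at most $2^\kappa|\nu|^2$ in absolute value. Its coefficients in the basis $T'$ therefore have absolute sum at most $2^\kappa|\nu|^{\kappa+4}$.

Choose $\eta>0$ so that every $\sigma_k\tilde\phi-\eta\Lambda$ is strict. Then fix $D_0$ so large that every $\sigma_k\tilde\phi_{D_0}-\eta\Lambda$ is strict and
$$\sum_{|\nu|>D_0}2^\kappa|\nu|^{\kappa+4}|c_\nu|\le\eta.$$
By Lemma 3(i), the polynomials $\sigma_k\tilde\phi_{D_0}-\eta\Lambda$ are monotone kernels of some order $m_0$. For $D>D_0$,
$$\sigma_k\tilde\phi_D=(\sigma_k\tilde\phi_{D_0}-\eta\Lambda)+\Big(\eta\Lambda(p)+\sum_{|\nu|<D}b_{k\nu}(t)T'_\nu(p)\Big),\qquad\sum_\nu|b_{k\nu}(t)|\le\eta.$$
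For each $t$, the second summand is a nonnegative combination of $\Lambda$ and the functions $\Lambda\pm T'_\nu$. By (8), $\phi_D$ has a monotone expansion of order $m_0+2D^\kappa+1$ with no squares. Take $D=\mathcal O(\log(1/\epsilon))$ with $|\phi_D-\phi|\le\epsilon/2$, and let $\psi=\phi_D+\epsilon/2$. □

*Proof of Theorem 1(a)–(c).* Apply Proposition 2 to the expansions from Theorem 3 and Proposition 5, which do not depend on $g$ or $N$. Lemma 1 converts the rank bounds into the stated size bounds. For (c), the bound in Proposition 2 is linear in $m$ when $q=0$, and the inequalities $0\le\psi-\phi\le\epsilon$ pass to the concave envelopes. □

## 5. Lower bounds via independence of vertex values

A small formulation has few coefficients, so it forces polynomial relations among the values of $h$. We quantify this by the methods of [10, 12, 20, 5]. We then construct inner-functions for which no such relations exist.

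**Lemma 5.** *Let $h:V\to\mathbb R$, and let $V'\subseteq V$ have $m\ge2$ elements.*

*(i) If the $2^m$ products $\prod_{v\in I}h(v)$, $I\subseteq V'$, are linearly independent over $\mathbb Q$, then $\operatorname{lp}(h)+1\ge\sqrt{m/(2\log_2m)}$.*

*(ii) If the numbers $h(v)$, $v\in V'$, are algebraically independent over $\mathbb Q$, then $\operatorname{sdp}(h)+1\ge m^{1/4}$.*

*Proof.* Consider a formulation (2) of size $r$. A direction in the affine space $E=0$ that leaves $M$ unchanged also leaves $(z,\mu)$ unchanged, because $H(h)$ contains no line. Therefore
$$H(h)=\{(z(Y),\mu(Y))\mid Y\in K\cap\mathcal L\}$$
for an affine subspace $\mathcal L$ and affine maps $z(\cdot)$ and $\mu(\cdot)$.

For (i), $\mathcal L$ and $\mu(\cdot)$ are specified by a vector $\xi$ of at most $(r+1)^2$ real numbers. Each $(v,h(v))$ is a vertex of $H(h)$, so it is the image of a vertex of the pointed polyhedron $K\cap\mathcal L$. By Cramer's rule, $h(v)=P_v(\xi)/R_v(\xi)$, where $P_v$ and $R_v$ are integer polynomials of degree at most $r+1$.

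By hypothesis, the $2^m$ polynomials $\prod_{v\in I}P_v\prod_{v\in V'\setminus I}R_v$ are linearly independent over $\mathbb Q$, since their values at $\xi$ are. They have degree at most $m(r+1)$, so counting monomials gives
$$2^m\le\big(m(r+1)+1\big)^{(r+1)^2}.$$
If $r+1\ge m$, the claim is immediate. Otherwise the right side is at most $m^{2(r+1)^2}$, and (i) follows.

For (ii), put $R=r(r+1)/2$. We have $R\ge\dim H(h)=N+1$. Thus $\mathcal L$, $z(\cdot)$, and $\mu(\cdot)$ are specified by a vector $\xi$ of at most $(R+N+1)(R+1)\le(r+1)^4$ real numbers. The number
$$h(v)=\max\{\mu(Y)\mid Y\in K\cap\mathcal L,\ z(Y)=v\}$$
is defined by a first-order formula with parameters $\xi$. By quantifier elimination [7], it is algebraic over $\mathbb Q(\xi)$. Comparing transcendence degrees gives $m\le(r+1)^4$. □

Now let $V=\{0,1\}^N$, and fix $t$ in the interior of $B$. Choose $\tau_0>0$ so that $t+[-\tau_0,\tau_0]^\kappa$ lies in $B$ and the Taylor series of $\phi$ at $t$ converges absolutely there. For parameters $\theta=(\tau,u)$ with $|\tau_k|<\tau_0$ and $|u_{i0}|,|u_{i1}|<1$, define
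$$g_k(v):=t_k+\tau_k\prod_{i=1}^Nu_{i,v_i},\qquad\Phi_v(\theta):=\phi(g(v)).\tag{10}$$
Each $\Phi_v$ is a convergent power series in $\theta$.

**Lemma 6.** *Let $D\ge1$, and suppose that $\phi$ satisfies no equation (3) with this $D$. If $P$ is a nonzero real polynomial in variables $(Y_v)_{v\in V}$, of degree at most $D$ in each variable, then $P(\Phi(\theta))$ is not identically zero.*

*Proof.* Take a counterexample $P$ that involves as few variables as possible. It involves some $Y_v$. Write $P=\sum_{j=0}^DP_jY_v^j$, where the $P_j$ do not involve $Y_v$. By minimality, the series $P_j(\Phi)$ are not all zero.

Split the parameters into
$$\theta'=\big(\tau,(u_{i,v_i})_i\big)\qquad\text{and}\qquad\theta''=(u_{i,1-v_i})_i.$$
The series $\Phi_v$ depends only on $\theta'$. For $w\ne v$, the monomial $\prod_iu_{i,w_i}$ contains a variable from $\theta''$. Hence only finitely many terms of the Taylor series of $\phi$ contribute to any given $\theta''$-monomial of $\Phi_w$. In other words, $\Phi_w$ belongs to the ring $\mathbb R[\theta'][[\theta'']]$ of power series in $\theta''$ whose coefficients are polynomials in $\theta'$. The same is then true of every $P_j(\Phi)$.

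Choose a $\theta''$-monomial that occurs in some $P_j(\Phi)$. Extracting its coefficient from $P(\Phi)=0$ gives
$$\sum_{j=0}^Dc_j(\theta')\,\phi\Big(t+\tau\prod_iu_{i,v_i}\Big)^j=0,$$
where the $c_j$ are polynomials, not all zero. Fix values $u_{i,v_i}\in(0,1)$ for which some $c_j$ remains a nonzero polynomial in $\tau$. The substitution $p=t+\tau\prod_iu_{i,v_i}$ gives an equation (3) near $t$. By analyticity it holds on the whole open box, a contradiction. □

*Proof of Theorem 1(d) and (e).* Restrict the parameters in (10) to the open set on which $\tau>0$ and $0<u_{i0}<u_{i1}$ for all $i$. Then $g_k-t_k$ is a product of $N$ positive, nondecreasing affine functions, each of one variable. By Theorem 2, $g$ is a vector of inner-functions and $\operatorname{lp}(g_k)\le2N^2+2N+1$.

A nonzero analytic function of $\theta$ vanishes only on a set of measure zero, and there are countably many polynomials with rational coefficients. If $\phi$ is not rational, Lemma 6 with $D=1$ therefore shows that, for almost every $\theta$, the function $h=\phi\circ g$ satisfies the hypothesis of Lemma 5(i) with $V'=V$. If $\phi$ is not algebraic, Lemma 6 applies for every $D$, and the hypothesis of Lemma 5(ii) also holds for almost every $\theta$. Taking $m=2^N$ gives both bounds. □

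For the square root, generic parameters are unnecessary.

**Corollary 1.** *Let $N\ge2$. The epigraph of the convex envelope of $\big(1+\sum_{i=1}^N2^{i-1}z_i\big)^{1/2}$ over $[0,1]^N$ has a semidefinite formulation of size $\mathcal O(N^2)$. Each of its linear formulations has size at least $2^{N/2}/(2N)-1$.*

*Proof.* The function is concave, so its convex envelope is determined by its vertex values. Example 1 gives the semidefinite formulation.

The vertex values include $\sqrt p$ for every prime $p\le2^N$. By Chebyshev's estimate, the number $m$ of these primes is at least $2^N/(2N)$. The products of subsets of these square roots are linearly independent over $\mathbb Q$ [6]. Apply Lemma 5(i) to the negative of the function, using $\log_2m\le N$. □

## 6. Conclusions

We classified analytic outer-functions with positive first and second derivatives by the formulations that they preserve for nondecreasing supermodular inner-functions. Exact polynomial-size linear formulations are preserved precisely by the rational ones, and exact polynomial-size semidefinite formulations precisely by the algebraic ones. The distinction disappears, at polylogarithmic cost, when an additive error is allowed.

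Some questions remain. The upper bounds in Theorem 1 are existence results, and we have not estimated their constants or the encoding length of their coefficients. Sums and products are covered by Theorem 2, but we have not classified all outer-functions whose derivatives are merely nonnegative. Finally, iterating Theorem 1(b) gives polynomial size for expressions of bounded depth. We do not know whether its factor of order $N$ per composition can be replaced by a constant, as Theorem 2 achieves for trees of rational outer-functions.

## Appendix A: Proof of Lemma 1

Suppose that $S_h(\pi,v)=\langle A_\pi,B_v\rangle$ with $A_\pi,B_v\in K$. Consider the system
$$z\in\Delta,\qquad Y\in K,\qquad\mu\le\mu',\qquad L_\pi h(z)-\mu'=\langle A_\pi,Y\rangle\quad\text{for all }\pi.$$
Its projection onto $(z,\mu)$ lies in $H(h)$ by Proposition 1. The projection is convex, and it contains every $(v,\mu)$ with $\mu\le h(v)$, by taking $Y=B_v$ and $\mu'=h(v)$. Hence it equals $H(h)$. Since $\Delta$ has $N+d\le2N$ facets, the upper bound follows. After redundant equations are removed, there are no more equations than variables.

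Conversely, take a formulation (2) of size $r$, and restrict it to the affine hull of its feasible set. In the linear case, drop the inequalities that vanish on this hull. In the semidefinite case, restrict $M$ to its range at a relative interior point. The kernel at that point is contained in the kernel of $M$ throughout the affine hull, so the feasible set is unchanged.

The resulting system is strictly feasible. By conic duality, for each $\pi$ there are $A_\pi$ in the cone and $c_\pi\ge0$ such that
$$L_\pi h(z)-\mu=\langle A_\pi,M(z,\mu,w)\rangle+c_\pi$$
on the affine hull. Evaluating at a lift of each $(v,h(v))$ gives a factorization of $S_h$ of size at most $r+1$. □
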